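# Pareto Optimality of α-Fair Allocation on Heterogeneous Servers: The Exact Worst-Case Loss and How to Remove It

Claude

*Autonomous unpublished manuscript*

**Abstract.** Khamse-Ashari et al. allocate $M$ divisible resources on heterogeneous servers with placement constraints by $\alpha$-proportional fairness on virtual dominant shares ($\alpha$PF-VDS). Their main theorem gives envy-freeness and sharing incentive for all $\alpha\ge1$, but Pareto optimality only for $\alpha=1$. We determine what happens for $\alpha>1$.

First, no feasible allocation improves on $\alpha$PF-VDS for all users by a factor above $M^{1-1/\alpha}$. For every $M$ and $\alpha\ge1$, this is the exact supremum over instances and equilibria. Second, with two resources and no placement constraints, $\alpha$PF-VDS is Pareto optimal for all $1\le\alpha\le2$, and none of these three conditions can be relaxed. Third, a modified mechanism removes the loss. For every instance and every $\alpha\in[1,\infty]$, it satisfies Pareto optimality, sharing incentive, bottleneck fairness, and envy-freeness towards users running on one's eligible servers. On one server it reduces to $\alpha$-fairness on dominant shares, which includes Dominant Resource Fairness. This mechanism is defined by a fixed point. For finite $\alpha$ we also give a convex variant, whose bottleneck guarantee requires a bottleneck at every server.

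## 1 Introduction

A cloud scheduler is expected to treat its users fairly and to waste nothing. These goals are hard to reconcile when (a) tasks need several resources, (b) the operator wants to tune fairness against efficiency, and (c) servers differ in their capacities and in the users they admit. We review these points in turn.

For *several resources* on one server, Dominant Resource Fairness (DRF) [2] applies max-min fairness to each user's largest resource share. It satisfies sharing incentive, envy-freeness, bottleneck fairness and Pareto optimality.

To obtain a *tunable trade-off*, Joe-Wong et al. [3] replace max-min fairness by $\alpha$-fairness on dominant shares ($\alpha$-FDS). This single-server family runs from proportional fairness at $\alpha=1$ to DRF at $\alpha=\infty$.

For *heterogeneous servers*, DRF has been extended to DRFH [4], TSF [5] and PS-DSF [6]. Under placement constraints, each lacks at least one of the four properties above [1]. Khamse-Ashari et al. [1] extend the whole $\alpha$-FDS family through a game among the servers. Their mechanism, $\alpha$PF-VDS, keeps the three fairness properties for all $\alpha\ge1$. Its Pareto optimality is proved only at $\alpha=1$ [1, Theorem 3], and no efficiency bound is given for $\alpha>1$.

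### 1.1 Contributions

We strengthen that theorem in the same model.

- We prove a guarantee for groups of users under $\alpha$PF-VDS, valid for all $\alpha\ge1$. The sharing incentive and Pareto optimality statements of [1] are special cases. It bounds the Pareto loss by $M^{1-1/\alpha}$, which is exact in the worst case over instances and equilibria (Section 3.2).
- We show that $\alpha$PF-VDS itself is Pareto optimal for $1\le\alpha\le2$ when there are two resources and no placement constraints. This fails for every $\alpha>2$. With a third resource or with placement constraints, it fails for every $\alpha>1$ (Section 3.3).
- We show that an $\alpha$PF-VDS allocation may have no Pareto improvement that is both Pareto optimal and envy-free. We then construct an extension of $\alpha$-FDS and DRF with all four properties for every $\alpha\in[1,\infty]$ (Section 4).
- For finite $\alpha$, we give a convex variant with a convergent distributed algorithm and a weaker bottleneck guarantee (Section 5).

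### 1.2 Related Work

**Multi-resource fairness.** The closest works are [1], [3] and [6]. Later extensions of DRF treat a resource external to the servers [7], or restricted access to resource subtypes [8]. They do not provide an $\alpha$-family. The efficiency of fair mechanisms on a single resource pool is studied in [9], [10]. As in [1], we do not consider strategy-proofness.

**Markets and fixed points.** Proportional fairness is a market equilibrium [11]. Nguyen et al. [12] develop this view for heterogeneous nodes, including capped utilities, and obtain efficiency, envy-freeness and sharing incentive. This corresponds to $\alpha=1$. Goel et al. [13] support $\alpha$-fair allocations of a single pool by nonlinear prices.

Deriving group guarantees from a proportional-fairness inequality is a known technique; see [14]. Our existence proof uses the price player of Arrow and Debreu [15], and fixed-point proofs of envy-free efficient allocations appear in [16], [17]. Feldman and Kirman [18] observed that trade can destroy envy-freeness.

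## 2 Model and background work

There are $K$ servers, $M$ divisible resources and finitely many users. Server $i$ has capacity vector $c_i\ge0$. User $n$ has a weight $\phi_n>0$, a nonzero per-task demand vector $d_n\ge0$, and a nonempty set $S_n$ of eligible servers. Each server has a nonempty set $\mathcal N_i$ of eligible users. Put $\Phi=\sum_n\phi_n$.

Alone on a server $i\in S_n$, user $n$ could run
$$\gamma_{n,i}=\min_{r:\,d_{n,r}>0}c_{i,r}/d_{n,r}$$
tasks, and we assume $\gamma_{n,i}>0$. A minimizing resource is *dominant* for $n$ at $i$.

An allocation gives $x_{n,i}\ge0$ tasks to user $n$ on server $i$, with $x_{n,i}=0$ for $i\notin S_n$. It is *feasible* if $\sum_nx_{n,i}d_n\le c_i$ for all $i$. We write
$$x_n=\sum_ix_{n,i},\qquad z_n=x_n/\phi_n,\qquad s_{n,i}=z_n/\gamma_{n,i}.$$
The last quantity is the weighted *virtual dominant share*.

An instance is *unconstrained* if every user is eligible everywhere. It is a *proportional cluster* if, in addition, $c_i=\omega_ic$ with $\omega_i>0$ and $\sum_i\omega_i=1$. Its *pooled server* has capacity $c$. A single server is one example.

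### 2.1 Desirable properties

Let $\rho_{n,m}$ be the largest $\rho$ with $\rho d_n\le d_m$. This is the number of tasks that $n$ can run with the resources of one task of $m$. Clearly
$$\rho_{n,m}\rho_{m,l}\le\rho_{n,l},\qquad \rho_{n,n}=1.\tag{1}$$

- *Sharing incentive:* $x_n\ge u_n:=(\phi_n/\Phi)\sum_{i\in S_n}\gamma_{n,i}$ for all $n$.
- *Envy-freeness:* $z_n\ge\rho_{n,m}z_m$ whenever $m$ has tasks on some server in $S_n$.
- *Bottleneck fairness:* A resource is a *bottleneck* at $i$ if it is dominant there for all of $\mathcal N_i$. At each server with a bottleneck, that resource is saturated, and $x_{m,i}>0$ implies $s_{m,i}\le s_{n,i}$ for all $n\in\mathcal N_i$.
- *Pareto optimality:* No feasible allocation raises one total $x_n$ without lowering another.

This is the form of envy-freeness that the proof in [1] establishes, since that proof applies user $n$'s optimality condition at a server used by $m$. Some eligibility condition is necessary, as two identical users may be confined to servers of different sizes. In unconstrained instances the definition covers all pairs.

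Bottleneck fairness is stated in the per-server form of [1, Theorem 4 and Corollary 1]. If one resource is the bottleneck everywhere, it implies max-min fairness for that resource. Indeed, the users whose weighted holdings are at most a given level then hold all of the resource on their eligible servers.

For an allocation with positive totals, the *Pareto loss* is
$$\mathcal L(x)=\max_{y\text{ feasible}}\ \min_n\ y_n/x_n.$$
It equals $1$ if $x$ is Pareto optimal.

### 2.2 α-proportional fairness on virtual dominant shares

Let $1\le\alpha<\infty$ and $g_\alpha'(s)=s^{-\alpha}$. A feasible allocation is *$\alpha$PF-VDS* if each server $i$ maximizes $\sum_{n\in\mathcal N_i}\phi_ng_\alpha(s_{n,i})$ over its own feasible allocations, with those of the other servers fixed [1]. All totals are then positive. On one server this defines $\alpha$-FDS.

Throughout, an allocation for $\alpha=\infty$ means a limit point of the corresponding allocations as $\alpha\to\infty$. For $\alpha$PF-VDS such limits satisfy PS-DSF, which on one server is DRF [1, Theorem 2]. We write
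$$\theta=1-1/\alpha\in[0,1].$$

## 3 The efficiency of the αPF-VDS mechanism

### 3.1 An equivalent formulation

*Prices* are vectors $\lambda_i\ge0$ with $\lambda_{i,r}=0$ whenever $c_{i,r}=0$. Let $P_i=\lambda_i\cdot c_i$. For finite $\alpha$ and $i\in S_n$, define
$$q_{n,i}=\lambda_i\cdot d_n,\qquad \tau_{n,i}=P_i/\gamma_{n,i},\qquad t_{n,i}=q_{n,i}^{\,1-\theta}\tau_{n,i}^{\,\theta}.$$
Here $q_{n,i}$ is the price of the resources used by one task, and $\tau_{n,i}$ is the price of a slice of the whole server large enough for that task. We call $t_{n,i}$ the *tariff*. Since $\gamma_{n,i}d_n\le c_i$, we have $q_{n,i}\le t_{n,i}\le\tau_{n,i}$.

Put $q_n=\min_{i\in S_n}q_{n,i}$ and $t_n=\min_{i\in S_n}t_{n,i}$. A server $i\in S_n$ with $q_{n,i}=q_n$ is *cheapest* for $n$. For $i\in S_n\cap S_m$, the inequality $\rho_{n,m}d_n\le d_m$ gives $\gamma_{n,i}\ge\rho_{n,m}\gamma_{m,i}$ and
$$\rho_{n,m}q_{n,i}\le q_{m,i},\qquad\rho_{n,m}t_{n,i}\le t_{m,i}.\tag{2}$$

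Prices *clear* a feasible allocation if only saturated resources have positive prices. In that case
$$P_i=\sum_nx_{n,i}q_{n,i}.\tag{3}$$

**Lemma 1.** *Let $1\le\alpha<\infty$. A feasible allocation is $\alpha$PF-VDS if and only if it has clearing prices such that $z_nt_n=1$ for all $n$, and $t_{n,i}=t_n$ whenever $x_{n,i}>0$.*

*Proof.* The KKT conditions of the servers' concave programs ask for clearing prices $\mu$ with
$$z_n^{-\alpha}\le\gamma_{n,i}^{1-\alpha}\,\mu_i\cdot d_n\qquad(i\in S_n),$$
with equality if $x_{n,i}>0$. They force $\mu_i\cdot c_i>0$. Substitute $\lambda_i=(\mu_i\cdot c_i)^{-\theta}\mu_i$, whose inverse is $\mu_i=P_i^{\alpha-1}\lambda_i$. The right-hand side becomes $t_{n,i}^\alpha$. ∎

The next lemma is the first welfare theorem for this model.

**Lemma 2.** *Suppose that $x$ has clearing prices with all $q_n>0$, and that every user runs only on its cheapest servers. Then $x$ is Pareto optimal.*

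*Proof.* Every feasible $y$ satisfies $\sum_nq_ny_n\le\sum_iP_i=\sum_nq_nx_n$. ∎

The two lemmas locate the source of inefficiency: $\alpha$PF-VDS places tasks by tariff, whereas Lemma 2 places them by price.

### 3.2 The worst-case loss

For a nonempty group $\mathcal G$ of users, let $\phi(\mathcal G)=\sum_{n\in\mathcal G}\phi_n$. Say that $x$ has the *group guarantee* if, for every $\mathcal G$ and every allocation $y$ to $\mathcal G$ that fits in the fraction $\phi(\mathcal G)/\Phi$ of each server,
$$\sum_{n\in\mathcal G}\frac{\phi_n}{\phi(\mathcal G)}\,\frac{y_n}{x_n}\ \le\ \min\{M,|\mathcal G|\}^{1-1/\alpha}.\tag{4}$$

**Lemma 3.** *Let $1\le\alpha<\infty$. If some prices satisfy $\sum_iP_i\le\Phi$ and $z_nt_n\ge1$ for all $n$, then $x$ has the group guarantee.*

*Proof.* Let $\sigma=\phi(\mathcal G)/\Phi$ and $k=\min\{M,|\mathcal G|\}$. Partition $\mathcal G\cap\mathcal N_i$ by dominant resource at $i$, breaking ties arbitrarily. There are at most $k$ classes, and each has $\sum y_{n,i}/\gamma_{n,i}\le\sigma$. Hence $\sum_ny_{n,i}\tau_{n,i}\le k\sigma P_i$. Also $\sum_ny_{n,i}q_{n,i}\le\sigma P_i$. By Hölder's inequality,
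$$\sum_{n\in\mathcal G}\phi_n\frac{y_n}{x_n}\le\sum_{i,n}y_{n,i}t_{n,i}\le\sum_i(\sigma P_i)^{1-\theta}(k\sigma P_i)^\theta\le k^\theta\phi(\mathcal G).\qquad∎$$

**Theorem 1.** *For every $\alpha\in[1,\infty]$, every $\alpha$PF-VDS allocation has the group guarantee. In particular, $\mathcal L(x)\le M^{1-1/\alpha}$.*

For $|\mathcal G|=1$, inequality (4) is sharing incentive. For the group of all users, it gives Pareto optimality when $\alpha=1$ or $M=1$. By the AM–GM inequality, it also shows that the Nash welfare $\prod_nx_n^{\phi_n/\Phi}$ is within a factor $M^{1-1/\alpha}$ of its maximum.

**Theorem 2.** *Let $M\ge1$ and $\alpha\in[1,\infty]$. The supremum of $\mathcal L(x)$ over all instances with $M$ resources and all their $\alpha$PF-VDS allocations is exactly $M^{1-1/\alpha}$. For groups of any size $k\le M$, the factor in (4) cannot be lowered, even on one server.*

All theorems are proved in the appendix. The instances with large Pareto loss use unequal weights and placement constraints.

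### 3.3 Pareto optimality beyond α = 1

By Theorems 1 and 2, Pareto optimality holds on all instances exactly when $\alpha=1$ or $M=1$. Without placement constraints there is one further case. It covers clusters that schedule only CPU and memory.

**Theorem 3.** *Let $\alpha\in[1,\infty]$. All $\alpha$PF-VDS allocations of all unconstrained instances with $M$ resources are Pareto optimal if and only if $\alpha=1$, or $M=1$, or $M=2$ and $\alpha\le2$.*

## 4 A price-based approach to Pareto optimal allocation

A natural way to remove the loss is to compute $\alpha$PF-VDS and then apply Pareto improvements. This can make envy unavoidable.

**Theorem 4.** *For every $\alpha\in(1,\infty]$ there is an instance with two servers, three resources, four users and placement constraints that has a unique $\alpha$PF-VDS allocation $x$, and in which no Pareto optimal, envy-free allocation $y$ satisfies $y_n\ge x_n$ for all $n$.*

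We therefore change the equilibrium itself.

### 4.1 Problem formulation

We let tariffs determine how many tasks a user is entitled to, and let prices determine where those tasks run. Such a placement can create envy, so some users must receive more than their entitlement. Write $n\to m$ if $S_n$ contains a cheapest server of $m$.

**Problem 1.** Given $1\le\alpha<\infty$, find a feasible allocation $x$ and prices such that:

(a) the prices clear $x$;

(b) all $q_n>0$, and every user runs only on its cheapest servers;

(c) $z_n\ge1/t_n$ for all $n$, and $x$ is envy-free;

(d) every $n$ has a chain $n=n_0\to n_1\to\dots\to n_k$, with $k\ge0$, such that
$$z_n\le\rho_{n_0,n_1}\cdots\rho_{n_{k-1},n_k}\,/\,t_{n_k}.$$

Condition (d) lets a user exceed its entitlement only by matching another user's entitlement along a chain of potential envy. Without it, proportional fairness would be a solution for every $\alpha$. We call a solution an *$\alpha$PF-EP allocation*, where EP stands for efficient placement.

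### 4.2 The properties of the αPF-EP mechanism

**Theorem 5.** *For every instance and every $\alpha\in[1,\infty]$, an $\alpha$PF-EP allocation exists. Every such allocation:*

1. *is Pareto optimal and envy-free;*
2. *has the group guarantee, and hence satisfies sharing incentive;*
3. *is bottleneck fair;*
4. *in a proportional cluster, has the $\alpha$-FDS totals of the pooled server, which are the DRF totals for $\alpha=\infty$.*

Proportional fairness has the first three properties but not, for $\alpha>1$, the fourth. By Theorem 2, no mechanism with the fourth property has a better factor in (4) for groups of size at most $M$.

## 5 A convex variant and its distributed implementation

We do not claim that Problem 1 has a unique solution or a polynomial-time algorithm. The following variant is easier to compute, but has weaker guarantees.

Let $b_n$ be the totals that maximize $\sum_n\phi_n\log b_n$ over allocations with $\sum_{n\in\mathcal N_i}b_{n,i}/\gamma_{n,i}\le1$ for all $i$. This is the allocation for time-shared servers in [1, Theorem 5]. Define
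$$\beta_n=\phi_n\max_m\rho_{n,m}b_m/\phi_m,$$
and let $g$ satisfy $g(1)=0$ and $g'(s)=\min\{s^{-1},s^{-\alpha}\}$.

**Problem 2.** Maximize $\sum_nU_n(x_n)$ over feasible allocations, where $U_n(x_n)=\phi_n\,g(x_n/\beta_n)$.

Let $X_i$ be the polytope of feasible allocations of server $i$, and let $\Lambda=\alpha K\max_n\phi_n/u_n^2$. Starting from any feasible allocation, all servers simultaneously repeat
$$[x_{n,i}]_{n\in\mathcal N_i}\leftarrow\operatorname{Proj}_{X_i}\Big[x_{n,i}+\Lambda^{-1}U_n'\big(\max\{x_n,u_n\}\big)\Big]_{n\in\mathcal N_i}.\tag{5}$$
Once the constants are known, a server needs only the current totals of its eligible users.

**Theorem 6.** *Let $1\le\alpha<\infty$. The optimal totals of Problem 2 are unique, and (5) converges to an optimal solution. Every optimal solution satisfies Pareto optimality, envy-freeness, sharing incentive and property 4 of Theorem 5. It is bottleneck fair if every server has a bottleneck.*

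## 6 Conclusion

We determined the worst-case Pareto loss of $\alpha$PF-VDS for every number of resources and every $\alpha\ge1$. We also determined when the mechanism is always Pareto optimal, both with and without placement constraints. The loss is not forced by the fairness requirements, since $\alpha$PF-EP meets them without it. Whether an $\alpha$PF-EP allocation can be computed efficiently remains open.

## Appendix

A capacity written $\infty$ stands for a finite number so large that the resource is never saturated and is dominant for no eligible user.

We use the following *persistence* observation. Since $q_{n,i}\le\tau_{n,i}$, tariffs at fixed prices are nondecreasing in $\alpha$. Suppose that an allocation meets the conditions of Lemma 1, with $q_{n,i}=\tau_{n,i}$ wherever $x_{n,i}>0$. Then it remains $\alpha$PF-VDS for all larger $\alpha$, including $\infty$.

### Proof of Theorem 1

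For finite $\alpha$, take the prices of Lemma 1. By (3),
$$\sum_iP_i\le\sum_{n,i}x_{n,i}t_{n,i}=\sum_nx_nt_n=\Phi,$$
so Lemma 3 applies. In particular $x_n\ge u_n>0$, so (4) passes to limits as $\alpha\to\infty$. The bound on $\mathcal L$ follows from (4) for the group of all users. ∎

### Proof of Theorem 2

*Pareto loss.* The upper bound is Theorem 1. For the lower bound, assume $M\ge2$ and $1<\alpha<\infty$. Fix $\delta\in(0,1)$ and an integer $L\ge1$. Put
$$a=\frac{1+(M-1)\delta}{M},\qquad G=a^{-\theta},\qquad\kappa=G^{L/(L+2)}.$$

There is one user for each node of the complete $M$-ary tree of depth $L$. The root has weight $1$ and demand $(1,\dots,1)$. The $r$-th child $w$ of a node $v$ has
$$\phi_w=\frac{G\phi_v}{M\kappa},\qquad d_{w,r}=a^{-1/\alpha}d_{v,r},\qquad d_{w,r'}=\delta a^{-1/\alpha}d_{v,r'}\quad(r'\ne r).$$
Each leaf $v$ also has an auxiliary user $v'$, with weight $\phi_v/\kappa$ and demand $(d_{v,1},1,\dots,1)$.

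Every user is eligible at a *home* server bearing its name. These servers are as follows, with unlisted prices equal to zero.

| Server | Capacity | Other eligible users | Prices |
|---|---|---|---|
| internal node $v$ | $\phi_vd_v$ | children of $v$ | $\lambda_{v,r}=1/(Md_{v,r})$ for all $r$ |
| leaf $v$ | $(\phi_vd_{v,1},\infty,\dots,\infty)$ | $v'$ | $\lambda_{v,1}=1/d_{v,1}$ |
| auxiliary $v'$ | $(\infty,\phi_{v'},\infty,\dots,\infty)$ | the root | $\lambda_{v',2}=1$ |

Let $x$ give every user $n$ exactly $\phi_n$ tasks at home. The prices clear $x$, and each user has $q=\tau=1$ at home. The other eligible users of leaf and auxiliary servers also have $q=\tau=1$ there. A child $w$ at its parent's server $v$ has $q_{w,v}=a^\theta$ and $\tau_{w,v}=a^{-1/\alpha}$, so $t_{w,v}=1$. Thus all tariffs equal $1$, and $x$ is $\alpha$PF-VDS by Lemma 1.

Now define $y$ by giving each server to its other eligible users.

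- An internal server $v$ runs $G\phi_v/M=\kappa\phi_w$ tasks for each child $w$. Its use of resource $r$ is
$$(G\phi_v/M)\,a^{-1/\alpha}\big(1+(M-1)\delta\big)d_{v,r}=\phi_vd_{v,r}.$$
- A leaf server $v$ runs $\phi_v=\kappa\phi_{v'}$ tasks for $v'$.
- An auxiliary server $v'$ runs $\phi_{v'}$ tasks for the root. The leaves have total weight $(G/\kappa)^L$, so the root receives $\kappa^{-1}(G/\kappa)^L=\kappa$ tasks.

Hence $y$ is feasible and $y_n=\kappa x_n$ for every user. As $\delta\to0$ and $L\to\infty$, we have $\kappa\to M^\theta$. By persistence, all these examples also apply at $\alpha=\infty$, where the supremum is therefore $M$.

*Groups.* Take one server with unit capacities. User $0$ has weight $1$ and demands one unit of each of resources $1,\dots,k$. User $r\in\{1,\dots,k\}$ has weight $\varepsilon$ and demands one unit of resource $r$ only. Price each of these resources at $P/k$, where $P=1+\varepsilon k^{1/\alpha}$. By Lemma 1, the $\alpha$PF-VDS totals are $x_0=1/P$ and $x_r=\varepsilon k^{1/\alpha}/P$.

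With its fraction of the server, the group $\{1,\dots,k\}$ can obtain $y_r=k\varepsilon/(1+k\varepsilon)$ for each member. Then $y_r/x_r\to k^\theta$ as $\varepsilon\to0$. The same formulas hold at $\alpha=\infty$ by taking limits. ∎

### Proof of Theorem 3

*Sufficiency.* Theorem 1 covers $\alpha=1$ and $M=1$. Let $M=2$ and $\alpha\le2$, and take the prices of Lemma 1. We construct different prices to which Lemma 2 applies.

Suppose first that some user demands only one resource, say resource 2. Its tariffs are positive, so resource 2 is saturated on every server. If all users demand resource 2, use the prices $(0,1)$ everywhere. Otherwise some user demands only resource 1, which is then also saturated everywhere, and we use $(1,1)$.

Now suppose that all demands are positive, so that all capacities are positive too. Rescaling a user's unit of work affects neither the conditions of Lemma 1 nor Pareto optimality. We may therefore write $d_n=(e^{v_n},e^{-v_n})$. Then $\log t_{n,i}=F_i(v_n)$, where
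$$F_i(v)=\tfrac1\alpha\log\big(\lambda_{i,1}e^v+\lambda_{i,2}e^{-v}\big)+\theta\max\{v-\log c_{i,1},\,-v-\log c_{i,2}\}+\theta\log P_i.$$
Choose a user $n^*$ with the largest $t_n$, and put $v^*=v_{n^*}$. Since $n^*$ is eligible everywhere,
$$x_{n,i}>0\ \Longrightarrow\ F_i(v_n)=\log t_n\le\log t_{n^*}\le F_i(v^*).\tag{6}$$

Call a server *low* if its resource 1 is saturated and all users running on it have $v_n\le v^*$. Call it *high* if its resource 2 is saturated and all users running on it have $v_n\ge v^*$. We claim that every server $i$ is low or high. At least one of its prices is positive.

If both prices are positive, both resources are saturated and $F_i$ is strictly convex. By (6), the server cannot have users strictly on both sides of $v^*$, and the claim follows.

Suppose that only $\lambda_{i,1}$ is positive, and let $w_i=\frac12\log(c_{i,1}/c_{i,2})$. Then $F_i$ has slope $2/\alpha-1\ge0$ to the left of $w_i$, and slope $1$ to the right. Resource 1 is saturated, so
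$$\sum_nx_{n,i}\big(e^{v_n}/c_{i,1}-e^{-v_n}/c_{i,2}\big)\ge0.$$
Each bracket has the sign of $v_n-w_i$. There are two cases.

- If all users running on $i$ have $v_n=w_i$, both resources are saturated, and the server is low or high.
- Otherwise the largest value $\bar v$ among these users exceeds $w_i$. Hence $F_i(v)<F_i(\bar v)$ for all $v<\bar v$. By (6), $v^*\ge\bar v$, so the server is low.

The case in which only $\lambda_{i,2}$ is positive is symmetric. This proves the claim.

Give each server one valid label. Use the prices $(e^{-v^*},0)$ on low servers and $(0,e^{v^*})$ on high servers. These prices clear $x$. A task of user $n$ costs $e^{v_n-v^*}$ on a low server and $e^{v^*-v_n}$ on a high one. So every user runs only on its cheapest servers, and Lemma 2 applies.

*Necessity.* Both examples below have two users of weight $1$, with $x_{1,1}=x_{2,2}=1$ and no other tasks. The only nonzero prices are $\lambda_{1,1}=\lambda_{2,2}=1$. Each user has $q=\tau=1$ on the server it uses, so persistence covers $\alpha=\infty$.

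For $M=2$ and $2<\alpha<\infty$, let $\varepsilon=2^{1-\alpha}<\frac12$ and
$$d_1=(1,\varepsilon),\quad d_2=(\varepsilon,1),\quad c_1=(1,\tfrac12),\quad c_2=(\tfrac12,1).$$
The two remaining tariffs equal $\varepsilon^{1/\alpha}2^\theta=1$, so $x$ is $\alpha$PF-VDS. Exchanging a small amount of the two users' tasks between the servers leaves every resource unsaturated. Thus $x$ is not Pareto optimal.

For $M=3$ and $1<\alpha<\infty$, let $\varepsilon=2^{-1/(\alpha-1)}$ and
$$d_1=(1,1,0),\quad d_2=(\tfrac12,1,1),\quad c_1=(1,\infty,\varepsilon),\quad c_2=(\infty,1,\infty).$$
Here $t_{1,2}=1$ and $t_{2,1}=2^{-1/\alpha}\varepsilon^{-\theta}=1$, so $x$ is $\alpha$PF-VDS. Exchanging $\varepsilon$ tasks makes room for $\varepsilon/2$ more tasks of user 1 on server 1. For $M>3$, add resources that nobody demands. ∎

### Proof of Theorem 4

Let $c_1=(2+2W,\infty,5)$ and $c_2=(\infty,10,\infty)$. The users are as follows.

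| User | Weight | Demand | Eligible servers |
|---|---|---|---|
| $A$ | $1$ | $(1,1,0)$ | 1, 2 |
| $B$ | $5$ | $(\frac12,1,1)$ | 1, 2 |
| $C$ | $5$ | $(1,1,0)$ | 2 |
| $D$ | $W$ | $(1,1,0)$ | 1 |

For finite $\alpha>1$, choose $W>4$ so large that $R:=2^{-1/\alpha}\big((2+2W)/5\big)^\theta>2$. The same $W$ works for all larger $\alpha$, and so also covers $\alpha=\infty$.

Take any $\alpha$PF-VDS allocation with the prices of Lemma 1. Users $A$ and $D$ have a common tariff $T_1$ on server 1. Since $d_B\ge d_A/2$, $\gamma_{B,1}=5$ and $\gamma_{A,1}=2+2W$, we have $t_{B,1}\ge RT_1$. All eligible users have a common tariff $T_2$ on server 2. Both $T_1$ and $T_2$ are positive, so resource 1 on server 1 and resource 2 on server 2 are saturated.

If $T_1\ge T_2$, then $B$ avoids server 1. Saturation there gives $2+2W\le(1+W)/T_2$, so $T_2\le\frac12$. Then $B$ and $C$ run at least 20 tasks on server 2, which is impossible.

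Hence $T_1<T_2$, and $A$ runs only on server 1. Feasibility gives $T_1\ge\frac12$, so $t_{B,1}>1$. If $B$ used server 1, then $T_2\ge t_{B,1}>1$ and $x_B+x_C<10$, leaving server 2 unsaturated. So $B$ runs only on server 2. Saturation now determines the allocation:
$$(x_A,x_B,x_C,x_D)=(2,5,5,2W).$$

Let $y$ be Pareto optimal with all $y_n\ge x_n$. From $y_D\ge2W$ we get $y_{B,1}\le4$. Thus resource 3 on server 1 is unsaturated, and $y_{B,2}\ge1$. If $y_{A,1}>0$, exchange a small amount of $A$'s tasks on server 1 for equally many of $B$'s tasks on server 2. This frees room for $D$, contradicting Pareto optimality.

Therefore $y_{A,2}\ge2$. For $C$ not to envy $A$, we need $y_C\ge10$. Together these exceed the capacity of server 2. ∎

### Proof of Theorem 5

Let $\alpha$ be finite until the last step. By (2),
$$n\to m\ \Longrightarrow\ \rho_{n,m}q_n\le q_m.\tag{7}$$

*Existence.* Consider the compact convex set of triples $(\lambda,f,\eta)$ such that:

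- $\lambda$ is a price vector with $\lambda_{i,r}c_{i,r}\le2\Phi$ for all $i,r$;
- each $f_n$ is a probability distribution on $S_n$;
- $\eta_{n,m}\in[0,\rho_{n,m}]$ for distinct users with $S_n\cap S_m\ne\emptyset$, and $\eta_{n,m}=0$ for all other pairs.

Fix $Z>\max_n\sum_{i\in S_n}\gamma_{n,i}/\phi_n$. For each triple, define
$$z_n=\max\ \frac{\eta_{n_0,n_1}\cdots\eta_{n_{k-1},n_k}}{\max\{t_{n_k},1/Z\}},\qquad x_{n,i}=\phi_nz_nf_{n,i}.\tag{8}$$
The outer maximum is over sequences of distinct users with $n_0=n$ and $k\ge0$. These functions are continuous, and $z_n>0$. For users sharing an eligible server, let
$$\Delta_{n,m}=\min_{i\in S_n\cap S_m}q_{m,i}-q_m\ge0.$$

Map the triple to the set of all admissible $(\lambda',f',\eta')$ such that:

- $\lambda'$ maximizes $\sum_i\lambda_i'\cdot\big(\sum_nx_{n,i}d_n-c_i\big)$;
- each $f_n'$ minimizes $\sum_if'_{n,i}q_{n,i}$;
- each free coordinate $\eta'_{n,m}$ maximizes $\eta'_{n,m}\big(\sum_{i\in S_n}f_{m,i}-\Delta_{n,m}\big)$.

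These are linear programs over fixed polytopes with continuous coefficients. The correspondence therefore has nonempty convex values and a closed graph. Kakutani's theorem gives a fixed point, which we now examine.

Each $f_m$ is supported on cheapest servers. If $m$ has tasks in $S_n$ and $m\ne n$, then $\Delta_{n,m}=0$ and the coefficient of $\eta_{n,m}$ is positive, so $\eta_{n,m}=\rho_{n,m}$. If $\Delta_{n,m}>0$, then $m$ has no tasks in $S_n$ and the coefficient is negative, so $\eta_{n,m}=0$. Hence $\eta_{n,m}>0$ implies $n\to m$.

Apply (7) along a maximizing sequence in (8). This gives
$$q_nz_n\le q_{n_k}/\max\{t_{n_k},1/Z\}\le1.$$
Since $\lambda'=0$ is admissible, it follows that $\sum_iP_i\le\sum_nq_nx_n\le\Phi$. So no resource has $\lambda_{i,r}c_{i,r}=2\Phi$. By the optimality of $\lambda$, no resource of positive capacity is overused, and every underused resource has price zero. Resources of zero capacity are demanded by no eligible user. Thus $x$ is feasible and (a) holds.

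Feasibility gives $z_n<Z$. Taking $k=0$ in (8), we obtain $t_n>1/Z$ and $z_n\ge1/t_n$. As $\alpha$ is finite, $t_n>0$ implies $q_n>0$, which proves (b). A maximizing sequence in (8) is now a chain as required in (d).

Finally, $z_n\ge\eta_{n,m}z_m$. To see this, prepend $n$ to a maximizing sequence for $m$. If $n$ already occurs in it, delete the resulting cycle, whose product is at most $1$ by (1). Since $\eta_{n,m}=\rho_{n,m}$ whenever $m\ne n$ has tasks in $S_n$, the allocation is envy-free. This proves (c).

*Properties 1 and 2.* Take any solution of Problem 1. Property 1 follows from (c) and Lemma 2. By (d) and (7),
$$q_nz_n\le q_{n_k}/t_{n_k}\le1.\tag{9}$$
Hence $\sum_iP_i=\sum_nq_nx_n\le\Phi$, and Lemma 3 gives property 2.

*Property 3.* Suppose that server $i$ has a bottleneck. By (b), it has a resource with a positive price. For every such resource $r$,
$$1=\sum_{m\in\mathcal N_i}x_{m,i}\,d_{m,r}/c_{i,r}\le\sum_{m\in\mathcal N_i}x_{m,i}/\gamma_{m,i}\le1.$$
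The last sum is the utilization of the bottleneck, which is therefore saturated. The first inequality holds termwise, so $d_{m,r}/c_{i,r}=1/\gamma_{m,i}$ whenever $x_{m,i}>0$.

Every user $m$ running on $i$ thus has $q_m=q_{m,i}=P_i/\gamma_{m,i}$, and (9) gives $s_{m,i}\le1/P_i$. Every $n\in\mathcal N_i$ has $z_n\ge1/t_n\ge1/\tau_{n,i}$, that is, $s_{n,i}\ge1/P_i$.

*Property 4.* In an unconstrained instance, (2) gives $\rho_{n,m}t_n\le t_m$ for all $n,m$. So (c) and (d) force $z_n=1/t_n$. In a proportional cluster, put
$$V=\sum_nq_nx_n=\sum_i\omega_i\,\lambda_i\cdot c.$$
Since $\sum_nx_nd_n\le c$, every server satisfies
$$\lambda_i\cdot c\ \ge\ \sum_nx_nq_{n,i}\ \ge\ V.$$
Averaging with the weights $\omega_i$ shows that equality holds throughout. Hence $q_{n,i}=q_n$ and $P_i=\omega_iV$, and $\lambda_1$ clears the totals on the pooled server. All tariffs $t_{n,i}$ then equal the tariff of $n$ on the pooled server at prices $\lambda_1$. Lemma 1, applied to that server, proves property 4.

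*The case $\alpha=\infty$.* Limit points exist by compactness, and their totals are at least $u_n>0$. Envy-freeness and properties 2–4 pass to the limit. Here we use that a coordinate which is positive in the limit is eventually positive along the sequence.

For Pareto optimality, let $x^j\to x$ be such a sequence, and suppose that $y$ Pareto dominates $x$. Near $x$, the feasible polytope coincides with $x$ plus its cone of feasible directions. That cone contains both $x^j-x$ and $y-x$. So $x^j+\varepsilon(y-x)$ is feasible for small $\varepsilon>0$ and large $j$. It Pareto dominates $x^j$, a contradiction. ∎

### Proof of Theorem 6

The KKT conditions defining $b$ give multipliers $\pi_i>0$ such that all time-sharing constraints are tight and
$$\phi_n\gamma_{n,i}/b_n\le\pi_i\quad(i\in S_n),\qquad\text{with equality if }b_{n,i}>0.\tag{10}$$
Multiplying by $b_{n,i}/\gamma_{n,i}$ and summing gives $\sum_i\pi_i=\Phi$. Summing (10) over $S_n$ then gives $b_n\ge u_n$. Together with (1), this yields
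$$\beta_n\ge b_n\ge u_n,\qquad\beta_n/\phi_n\ge\rho_{n,m}\beta_m/\phi_m.\tag{11}$$

The objective of Problem 2 is strictly concave and strictly increasing in the totals. So the optimal totals are unique and Pareto optimal. Let $\xi_n=x_n/\beta_n$ and $h(s)=\min\{1,s^{1-\alpha}\}$. The KKT conditions give clearing prices under which users run only on their cheapest servers and $q_nz_n=h(\xi_n)$. In particular, $\sum_iP_i\le\Phi$.

*Sharing incentive.* If $\xi_n\ge1$, use (11). Otherwise $q_n=\phi_n/x_n$, and summing $q_n\gamma_{n,i}\le P_i$ over $S_n$ gives $x_n\ge u_n$.

*Envy-freeness.* Suppose that $m$ has tasks in $S_n$ and $z_n<\rho_{n,m}z_m$. By (11), $\xi_n<\xi_m$. By (7), $h(\xi_n)=q_nz_n<q_mz_m=h(\xi_m)$. This is impossible because $h$ is nonincreasing.

*Bottleneck fairness.* If every server has a bottleneck, feasibility is equivalent to the time-sharing constraints. Since $g\le\log$, with equality on $(0,1]$, every feasible $y$ satisfies
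$$\sum_nU_n(y_n)\le\sum_n\phi_n\log\frac{y_n}{\beta_n}\le\sum_n\phi_n\log\frac{b_n}{\beta_n}=\sum_nU_n(b_n).$$
So every solution of Problem 2 has totals $b_n$ and solves the time-sharing program. Tightness of its constraints and (10) give bottleneck fairness.

*Proportional clusters.* The feasible totals are those of the pooled server. Let $\gamma_n$ be the number of tasks that $n$ could run alone there. Then $b_n=u_n=\phi_n\gamma_n/\Phi$, and $\beta_n=b_n$ because $\rho_{n,m}\gamma_m\le\gamma_n$. The $\alpha$-FDS totals satisfy $x_n\ge u_n$ by Theorem 1. At those totals,
$$U_n'(x_n)=\Phi^{1-\alpha}\gamma_n^{\alpha-1}z_n^{-\alpha}.$$
This gradient is a positive multiple of the $\alpha$-FDS gradient, so the totals are optimal for Problem 2.

*Convergence.* Replace $U_n$ below $u_n$ by its tangent at $u_n$. Since $|U_n''|\le\alpha\phi_n/u_n^2$ almost everywhere above $u_n$, the modified concave objective has a $\Lambda$-Lipschitz gradient. Iteration (5) is projected gradient ascent for this objective on $\prod_iX_i$. For a concave function with $\Lambda$-Lipschitz gradient on a compact convex set, this method with step $1/\Lambda$ converges to a maximizer [19, Chapter 10]. Call the limit $x'$.

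Any solution $x$ of Problem 2 has $x_n\ge u_n$, so the two objectives have the same gradient at $x$. Hence $x$ also maximizes the modified objective. Each modified $U_n$ must then be affine between $x_n$ and $x_n'$. Strict concavity above $u_n$ forces $x_n'\le x_n$ for all $n$, and strict monotonicity forces equality. Thus $x'$ solves Problem 2. ∎
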